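\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cY{\mathcal{Y}}
\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf On the rate of convergence of maximum variance unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Maximum Variance Unfolding, applied to $n$ points drawn from a submanifold of dimension $d\ge2$, approximates a variational problem on that submanifold. Up to logarithms, Arias-Castro and Pelletier bounded the error in the optimal value by $n^{-1/(2d)}$. We improve this to $n^{-1/d}$ under their assumptions, and to $n^{-2/(2d-1)}+n^{-1/2}$ when the sampling density is Lipschitz. In the latter case our bound is sharp up to logarithms, as a function of both the sample size and the neighborhood radius. For surfaces we also find the limit distribution of the error.

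\section{Introduction}

Methods for nonlinear dimensionality reduction assemble a global picture of a data set from the distances between nearby points. ISOMAP \citep{TSL} does so through shortest paths in a neighborhood graph. Maximum Variance Unfolding (MVU), due to \citet{WSS}, pulls the points as far apart as it can without lengthening any edge of that graph.

The usual model is a sample of size $n$ from a $d$-dimensional submanifold $M\subset\bbR^p$, with two points declared neighbors when they are within distance $r$. \citet{AP} proved that MVU then converges to a continuum problem, that of maximizing the variance of a 1-Lipschitz map on $M$. The quantitative form of their result (Theorem 2 in the arXiv version) bounds the difference between the two optimal values, up to an arbitrarily slowly growing factor, by
\begin{equation}\label{old}
r+\frac{r_n^\dag}{r}+n^{-1/(d+2)},\qquad r_n^\dag=(\log n/n)^{1/d}.
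\end{equation}
For $d\ge2$ this is at best of order $(\log n/n)^{1/(2d)}$.

Several other results bear on this bound. Those on MVU itself \citep{PG,AJP} assume that $M$ is isometric to a convex domain, so that the continuum solution is explicit. In that case \citet{AJP} control graph distances with relative error $r^2+(r_n^\dag/r)^2$, which is at best $(\log n/n)^{1/d}$. For a general submanifold, graph distances are known to have relative error $O(r^2+r_n^\dag/r)$ \citep{BSLT,AB,AL}; see \citet{AC} for a review, and for better distance estimates based on meshes. \citet{Nay} studies the continuum problem through its dual. We know of no published rate for the value of MVU on a general submanifold other than \eqref{old}, and of no lower bound.

In Section~\ref{sec:rate} we show that, when the density is Lipschitz and $d\ge2$, \eqref{old} can be replaced, up to logarithms, by
\begin{equation}\label{new}
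r^2+(nr^d)^{-2/(d-1)}+n^{-1/2}.
\end{equation}
The submanifold may be curved and may have a nonconvex boundary, and nothing is assumed about the continuum solutions. Without the assumption on the density, the bound holds with an added term $n^{-1/d}$. In Section~\ref{sec:limit} we derive the limit distribution when $d=2$. In Section~\ref{sec:lower} we prove that \eqref{new} cannot be improved. Section~\ref{sec:disc} lists what remains open. With the best radius, and ignoring logarithms, the rates compare as follows.
\begin{center}
\begin{tabular}{lccc}
 & $d=2$ & $d=3$ & $d\ge4$\\ \hline
\citet{AP} & $n^{-1/4}$ & $n^{-1/6}$ & $n^{-1/(2d)}$\\
Here, same assumptions & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/d}$\\
Here, Lipschitz density (sharp) & $n^{-1/2}$ & $n^{-2/5}$ & $n^{-2/(2d-1)}$
\end{tabular}
\end{center}

The main difficulty is to get below $n^{-1/d}$. For $d\ge3$ this is the size of the empirical process over Lipschitz functions \citep{Dud}, so better estimates of distances are not enough. We prove that a centered map $f$ of nearly maximal variance has extra structure: in most small cells, $\|f\|^2$ is nearly affine along at least one direction. Otherwise, smoothing $f$ would leave room to push it outward and gain variance.

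Some of our tools are borrowed. Faster rates are obtained from the regularity of maximizers in empirical optimal transport \citep{MNW,HSM}, where the cost function supplies that regularity. We localize by the excess risk as in \citet{Kol}, and use Fourier series in the manner of \citet{BL}. Graph paths are built inside thin tubes, as \citet{DMPP} do in the plane, and one lower bound uses the path counting of first-passage percolation \citep{HN}.

\section{The rate from discrete MVU to continuum MVU}\label{sec:rate}

Let $x_1,\dots,x_n$ be independent with law $\mu$, whose support is $M\subset\bbR^p$. We write $\|\cdot\|$ for the Euclidean norm (the operator norm for matrices), $B(x,\eta)$ for a closed Euclidean ball, $\delta_M$ for the intrinsic distance on $M$, and $\diam(M)$ for the intrinsic diameter. Fix an output dimension $k\ge1$. \citet{AP} take $k=p$, while the semidefinite program solved in practice corresponds to $k=n$.

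\begin{center}Discrete MVU\end{center}
\vskip-.25in
\begin{align*}
\text{Maximize}&\quad \cE(Y):=\frac1{n(n-1)}\sum_{i\ne j}\|y_i-y_j\|^2\quad\text{over } Y=(y_1,\dots,y_n)\in(\bbR^k)^n,\\
\text{subject to}&\quad \|y_i-y_j\|\le\|x_i-x_j\|\quad\text{whenever }\|x_i-x_j\|\le r.
\end{align*}
Let $\cY_{n,r}$ be the feasible set and $V_{n,r}$ the optimal value. Let $\cF_L$ be the class of maps $M\to\bbR^k$ that are $L$-Lipschitz for $\delta_M$.

\begin{center}Continuum MVU\end{center}
\vskip-.2in
\[
\text{Maximize}\quad \cE(f):=\iint\|f(x)-f(x')\|^2\mu(dx)\mu(dx')\quad\text{over } f\in\cF_1.
\]
Let $V$ be the optimal value and $\cS_1$ the set of solutions, which is nonempty by the Arzel\`a--Ascoli theorem. We call $\Delta(f):=V-\cE(f)$ the \emph{energy gap} of $f\in\cF_1$.

\medskip
\noindent{\bf Regularity assumption.} $M$ is a compact connected $C^2$ submanifold of dimension $1\le d\le p$, whose boundary is empty or $C^2$. There is $\alpha>0$ such that $\mu(B(x,\eta))\ge\alpha\vol(M\cap B(x,\eta))$ for all $x\in M$ and $\eta>0$, where $\vol$ is the $d$-dimensional volume.

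\medskip
This covers both the thin sets ($d<p$) and the thick sets ($d=p$) of \citet{AP}, and is in force throughout. The next assumption is used only where stated.

\medskip
\noindent{\bf Density assumption.} $\mu$ has a Lipschitz density $q$ with respect to $\vol$. (Then $q\ge\alpha$.)

\medskip
Positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend only on $M$ and $\mu$. In particular they do not depend on $k$. Put
\[
\theta=\Big(\frac{\log n}{nr^d}\Big)^{1/(d-1)}\quad\text{if } d\ge2,\qquad \theta=0\quad\text{if } d=1.
\]

\begin{thm}\label{thm:main}
Define $\gamma_n$ in either of the following ways.
\begin{itemize}
\item[(a)] In general, $\gamma_n=n^{-1/d}+n^{-1/2}\log n$.
\item[(b)] If $d\ge3$ and the Density assumption holds, $\gamma_n=L_n(\log n/n)^{2/(2d-1)}$, where $L_n=\log n$ for $d=3$ and $L_n=1$ for $d\ge4$.
\end{itemize}
There is $C$ such that, if $n\ge C$ and $Cr_n^\dag\le r\le1/C$, then with probability at least $1-Cn^{-2}$,
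\begin{equation}\label{value}
-C\big(r^2+\sqrt{\log n/n}\big)\le V_{n,r}-V\le C(r^2+\theta^2+\gamma_n),
\end{equation}
and for every solution $\hat Y$ of Discrete MVU there is $\hat f\in\cF_1$ with
\begin{equation}\label{solution}
\max_i\|\hat y_i-\hat f(x_i)\|\le C(r^2+\theta^2),\qquad \Delta(\hat f)\le C(r^2+\theta^2+\gamma_n).
\end{equation}
\end{thm}

Along any admissible sequence $r_n$, these bounds hold almost surely for large $n$, by the Borel--Cantelli lemma. When $d\ge2$, the order of $r^2+\theta^2$ is smallest at $r=(\log n/n)^{1/(2d-1)}$, where $\theta=r$. So in case (b) with $d\ge4$, the bound is simply $|V_{n,r}-V|\le C(r^2+\theta^2)$.

The proof occupies the rest of the section. We first pass from discrete configurations to Lipschitz maps, then study maps with a small energy gap, and finally bound their sample energy.

\subsection{Preliminaries}

Let $T_x$ be the tangent space at $x\in M$ and $P_x$ the orthogonal projection onto it. The map $x\mapsto P_x$ is $C^1$. Fix a $C^1$ function $\chi$ on $M$, 1-Lipschitz for the Euclidean norm, with
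\[
c\min\{1,\dist(x,\partial M)\}\le\chi(x)\le\min\{1,\dist(x,\partial M)\}.
\]
It is obtained by gluing boundary coordinates with a partition of unity and rescaling; if $\partial M=\emptyset$, take $\chi=1$. We use the following standard facts.
\begin{itemize}
\item[(G1)] $M$ has reach \citep{Fed} at least some $\tau\in(0,\infty)$. By \citet{BLW}, $\delta_M(x,x')\le2\tau\arcsin(\|x-x'\|/2\tau)$ when $\|x-x'\|<2\tau$. Hence $\delta_M(x,x')\le\|x-x'\|+C\|x-x'\|^3$ for all $x,x'\in M$.
\item[(G2)] The metric projection $\Pi$ onto $M$ is $C^1$ near any $y$ with $\dist(y,M)\le\tau/2$ and $\Pi(y)\notin\partial M$. There $D\Pi(y)=({\rm Id}-S)^{-1}P_{\Pi(y)}$, where $S$ is the shape operator for the normal vector $y-\Pi(y)$ \citep{LS}. Hence $\|D\Pi(y)-P_{\Pi(y)}\|\le C\dist(y,M)$.
\item[(G3)] Near $z\notin\partial M$, $M$ is a graph over $T_z$. Precisely, $x\mapsto P_z(x-z)$ has a $C^2$ inverse $\Psi_z$ on the ball of radius $c\chi(z)$ in $T_z$, with $\|D^2\Psi_z\|\le C$, and the image of $\Psi_z$ contains $M\cap B(z,c\chi(z))$.
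\item[(G4)] $c\eta^d\le\vol(M\cap B(x,\eta))\le C\eta^d$ for $x\in M$ and $\eta\le\diam(M)$, and $\vol\{\chi\le b\}\le Cb$ for all $b>0$.
\item[(G5)] A continuous map on $M$ belongs to $\cF_L$ if and only if it is locally Lipschitz on $M\setminus\partial M$ and its differential has norm at most $L$ almost everywhere.
\end{itemize}

Let $\mu_n$ be the empirical measure and $\nu_n=\mu_n-\mu$, and write $\mu(f)=\int f\,d\mu$. For $f\in\cF_1$ put $\cE_n(f)=\cE(f(x_1),\dots,f(x_n))$ and $u_f=\|f-\mu(f)\|^2$. The function $u_f$ is bounded by $C$ and is $C$-Lipschitz for the Euclidean norm. Since $\cE(f)=2\mu(u_f)$ and $\cE_n(f)=\frac{2n}{n-1}(\mu_n(u_f)-\|\nu_n(f)\|^2)$, we have
\begin{equation}\label{decomp}
\cE_n(f)=V-\Delta(f)+2\nu_n(u_f)-2\|\nu_n(f)\|^2+O(1/n).
\end{equation}

We also need the bound of \citet{Dud}, in the form given by \citet{BLG}, combined with the bounded differences inequality. Let $\mu'$ be a probability measure on a closed set $A\subset M$ with Euclidean covering numbers $\cN(A,\eta)$, and let $\mu_n'$ be its empirical measure. For any $0<\eta_0<\diam(M)$, with probability at least $1-n^{-2}$,
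\begin{equation}\label{dudley}
\sup_{g\ 1\text{-Lipschitz}}|\mu_n'(g)-\mu'(g)|\le C\Big(\eta_0+\frac1{\sqrt n}\int_{\eta_0}^{\diam(M)}\sqrt{\cN(A,\eta)}\,d\eta+\sqrt{\frac{\log n}{n}}\Big).
\end{equation}
Taking $\mu'=\mu$ and $\eta_0=n^{-1/d}$ gives, with the same probability,
\begin{equation}\label{crude}
\sup_{f\in\cF_1}\big(|\nu_n(u_f)|+\|\nu_n(f)\|\big)\le C(n^{-1/d}+n^{-1/2}\log n).
\end{equation}

\subsection{Coverings of shortest paths}

We do not need the sample to come close to every point of $M$, only to every shortest path of length comparable to $r$. Let $\Omega(h)$ be the event that every shortest path in $M$ of length $r/8$ passes within Euclidean distance $h$ of a data point.

\begin{lem}\label{lem:cover}
There are $C_1$ and $C$ such that, if $n\ge C$ and $Cr_n^\dag\le r\le1/C$, then $h:=C_1r(r+\theta)$ satisfies $h\le r/8$ and $\P(\Omega(h))\ge1-n^{-2}$.
\end{lem}

\begin{proof}
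Consider a shortest path of length $r/8$ with endpoints $x,x'$. By (G1), each of its points $y$ satisfies $\|y-x\|+\|y-x'\|\le\|x-x'\|+Cr^3$. So the path is within Hausdorff distance $Cr^2$ of the segment $[x,x']$.

Let $h_0=C_0r(r+\theta)$ with $C_0\ge1$. Fix an $h_0$-covering of $M$ with at most $Ch_0^{-d}\le Cn^2$ points, and classify the paths according to the covering points nearest to their two endpoints. There are at most $Cn^4$ classes, and two paths in the same class are within Hausdorff distance $Ch_0$. It therefore suffices that one fixed path in each class pass within $h_0$ of a data point.

The $h_0$-neighborhood of a path contains at least $cr/h_0$ disjoint balls of radius $h_0$ centered on the path, so its mass is at least $crh_0^{d-1}$. This exceeds $7\log n/n$ when $d\ge2$ and $C_0$ is large, and also when $d=1$ and $r/r_n^\dag$ is large. A union bound gives the probability estimate. Finally $h\le r/8$ once $r$ and $\theta$ are small enough.
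\end{proof}

\subsection{Interpolation}

Extending a map into $\bbR^k$ without increasing its Lipschitz constant requires a curvature condition on the domain, which $(M,\delta_M)$ need not satisfy. We use only the Euclidean theorem of \citet{Kir}: an $L$-Lipschitz map from a subset of $\bbR^p$ to $\bbR^k$ has an $L$-Lipschitz extension to $\bbR^p$. We apply it locally, in a bounded number of rounds.

\begin{lem}\label{lem:interp}
On the event of Lemma~\ref{lem:cover}, every $Y\in\cY_{n,r}$ equals $(f(x_1),\dots,f(x_n))$ for some $f\in\cF_{1+C(r^2+\theta^2)}$.
\end{lem}

\begin{proof}
\emph{From local to global.} Let $A\subset M$ contain the data, and let $g:A\to\bbR^k$ satisfy
\begin{equation}\label{local}
\|g(x)-g(x')\|\le L\|x-x'\|\quad\text{whenever }\|x-x'\|\le r.
\end{equation}
We claim that $g$ is Lipschitz for $\delta_M$ with constant $L(1+C(r^2+\theta^2))$.

Take $x,x'\in A$. We may assume $l:=\delta_M(x,x')>r$. Let $\gamma:[0,l]\to M$ be a unit-speed shortest path from $x$ to $x'$, and $m=\lfloor4l/r\rfloor$. For $1\le j<m$ there are $l_j\in[jr/4-r/8,\,jr/4]$ and a data point $\gamma(l_j)+e_j$ with $\|e_j\|\le h$. Put $l_0=0$, $l_m=l$ and $e_0=e_m=0$. The differences $l_{j+1}-l_j$ lie in $[r/8,5r/8]$, so the points $\gamma(l_j)+e_j$ form a polygon with vertices in $A$ and sides at most $r$.

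Let $a_j=\gamma(l_{j+1})-\gamma(l_j)$ and $v_j=a_j/\|a_j\|$. By (G1), $\|a_j\|\ge r/16$. Using $\|a_j+e\|\le\|a_j\|+\ip{v_j}{e}+\|e\|^2/(2\|a_j\|)$ and summing by parts, we bound the length of the polygon:
\begin{equation}\label{polygon}
\sum_{j=0}^{m-1}\|a_j+e_{j+1}-e_j\|\le l+\sum_{j=1}^{m-1}\ip{v_{j-1}-v_j}{e_j}+\frac Cr\sum_{j=1}^{m-1}\|e_j\|^2.
\end{equation}
Since $\gamma$ is a shortest path, (G1) also gives $\|a_{j-1}\|+\|a_j\|\le\|a_{j-1}+a_j\|+Cr^3$. Thus
\[
\|a_{j-1}\|\,\|a_j\|\,\|v_{j-1}-v_j\|^2=(\|a_{j-1}\|+\|a_j\|)^2-\|a_{j-1}+a_j\|^2\le Cr^4,
\]
and $\|v_{j-1}-v_j\|\le Cr$. The right side of \eqref{polygon} is then at most $l(1+Ch+Ch^2/r^2)\le l(1+C(r^2+\theta^2))$. Applying \eqref{local} to each side of the polygon proves the claim.

\emph{Extension.} Partition $\bbR^p$ into a grid of cubes of side $r$, and color the cubes by their indices modulo 3. There are $3^p$ colors, and distinct cubes of the same color are at distance at least $2r$. Suppose $g:A\to\bbR^k$ is $L$-Lipschitz for $\delta_M$, and pick a color. For each cube $Q$ of that color, let $Q^+$ be its closed $r$-neighborhood. By (G1), $g$ is $L(1+Cr^2)$-Lipschitz on $A\cap Q^+$ for the Euclidean norm. Extend this restriction by Kirszbraun's theorem, and keep the values on $M\cap Q$.

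Two points of the enlarged domain at distance at most $r$ either both lie in $A$, or both lie in $(A\cap Q^+)\cup(M\cap Q)$ for a single $Q$. So the new map satisfies \eqref{local} with constant $L(1+Cr^2)$. By the claim, it is $L(1+C(r^2+\theta^2))$-Lipschitz for $\delta_M$. We start from $g(x_i)=y_i$, which satisfies \eqref{local} with $L=1$, and treat the $3^p$ colors in turn.
\end{proof}

\subsection{A bound on the energy gap}\label{sec:gap}

In this subsection $d\ge2$, the Density assumption holds, and $s>0$ is a small scale.

We first divide $M$ into cells, which shrink near the boundary. For $z\in M$, let $t(z)=c_ds\max\{\chi(z),\sqrt s\}$ with $c_d=1/(10\sqrt d)$. By the Vitali covering lemma there are finitely many $z_j\in M$ such that, with $t_j=t(z_j)$, the balls $B(z_j,t_j/5)$ are disjoint and the balls $B(z_j,t_j)$ cover $M$. Fix a Borel partition of $M$ into cells $Q_j\subset B(z_j,t_j)$. Let $\chi_j=\chi(z_j)$ and $\cJ=\{j:\chi_j\ge\sqrt s\}$. The cells with $j\notin\cJ$ have radius at most $s^{3/2}$ and lie in $\{\chi\le2\sqrt s\}$. For the others, (G4) gives
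\begin{equation}\label{cellsum}
\sum_{j\in\cJ}t_j^d\chi_j^{-1/2}\le C\int_M\chi^{-1/2}\,d\!\vol\le C.
\end{equation}

Let $I=[-2,2]^d$. We write $\avg$ and $\|\cdot\|_I$ for the mean and the $L^2$ norm under the uniform distribution on $I$. For a Lipschitz function $g:I\to\bbR$, let $\lambda$ be the smallest eigenvalue and $\Lambda$ the trace of the covariance matrix of $\nabla g$ under that distribution, and define
\[
\omega(g)=\sqrt{\lambda\Lambda}.
\]
This vanishes exactly when $g$ has a constant derivative in some direction.

For $j\in\cJ$, fix a linear isometry $E_j:\bbR^d\to T_{z_j}$ and let $\Psi_j(a)=\Psi_{z_j}(t_jE_ja)$ for $a\in I$. By (G3), $Q_j$ lies in the image of the unit ball. Given $f\in\cF_1$ with $\mu(f)=0$, define
\[
g_j(a)=t_j^{-1}\ip{f(z_j)}{f(\Psi_j(a))-f(z_j)},\qquad \omega_j=\omega(g_j).
\]
The function $g_j$ is $C$-Lipschitz, vanishes at $0$, and describes $u_f=\|f\|^2$ on the cell:
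\begin{equation}\label{ug}
u_f(\Psi_j(a))=u_f(z_j)+2t_jg_j(a)+\|f(\Psi_j(a))-f(z_j)\|^2.
\end{equation}
The next inequality is the central step of the paper.

\begin{lem}\label{lem:gap}
For all $s\le c$ and all $f\in\cF_1$ with $\mu(f)=0$,
\[
\sum_{j\in\cJ}t_j^{d+1}\omega_j\le C\big(\Delta(f)+s^2\big).
\]
\end{lem}

\begin{proof}
We smooth $f$ at a cost of $O(s^2)$ in energy, and then add a bump in each cell.

\emph{Step 1: smoothing.} Let $Z$ be a random vector in $\bbR^p$ with a smooth radial density that is positive on the open unit ball and zero elsewhere. Its projection onto any $d$-dimensional subspace has density $\kappa(\|\cdot\|)$, where $\kappa$ is Lipschitz, positive on $[0,1)$ and zero on $[1,\infty)$. With $H(x)=\chi(x)P_x$, define
\[
\Theta_Z(x)=\Pi\big(x+sH(x)Z\big),\qquad \bar f(x)=\E f(\Theta_Z(x)).
\]

Fix $x\notin\partial M$ and write $s_x=s\chi(x)$. For $a\in T_x$ with $\|a\|\le3s_x$, (G3) gives $\dist(x+a,M)\le C\|a\|^2$. So $\Pi(x+a)\notin\partial M$, and by (G2),
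\begin{equation}\label{proj}
\Pi(x+a)=x+a+O(\|a\|^2),\qquad D\Pi(x+a)=P_x+O(s),\qquad \|D\Pi(x+a)\|\le1+Cs^2.
\end{equation}
In the chart (G3) at $x$, the map $a\mapsto\Pi(x+a)$ fixes the origin and has differential ${\rm Id}+O(s)$. It is thus a diffeomorphism, with Jacobian $1+O(s)$, onto a set containing $M\cap B(x,2s_x)$. It follows that $\Theta_Z(x)$ has a density $K(x,\cdot)$ on $M$, which vanishes outside $B(x,2s_x)$ and satisfies
\begin{equation}\label{kernel}
K(x,y)=s_x^{-d}\big(\kappa(\|y-x\|/s_x)+O(s)\big).
\end{equation}

When $\|y-x\|\le3s_x$, we have $s_y/s_x=1+O(s)$ and $q(y)=q(x)+O(s)$. For other $y$, both $K(x,y)$ and $K(y,x)$ vanish. Hence
\[
|K(x,y)q(x)-K(y,x)q(y)|\le Cs\,s_x^{-d}\,\mathbf 1\{\|y-x\|\le3s_x\}.
\]
Let $u=\|f\|^2$, which is $C$-Lipschitz. Exchanging the roles of $x$ and $y$, with integrals taken against $\vol$,
\[
\E\,\mu(u\circ\Theta_Z-u)=\frac12\iint\big(u(y)-u(x)\big)\big(K(x,y)q(x)-K(y,x)q(y)\big)\,dy\,dx=O(s^2).
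\]
Also $\|f\circ\Theta_Z-f\|\le Cs\chi$. So $\|\bar f-f\|\le Cs\chi$, and $\|\bar f\|^2=\E\,u\circ\Theta_Z-\E\|f\circ\Theta_Z-\bar f\|^2$ gives
\begin{equation}\label{loss}
\mu(\|\bar f\|^2)\ge\mu(\|f\|^2)-Cs^2.
\end{equation}

\emph{Step 2: the slack created by smoothing.} Fix $x\notin\partial M$ and unit vectors $v\in T_x$ and $\zeta\in\bbR^k$. Let
\[
v_Z=D\Theta_Z(x)v=D\Pi(x+sH(x)Z)\,\big(v+s\,\partial_vH(x)\,Z\big).
\]
By \eqref{proj} and $\E Z=0$, we have $\|v_Z-v\|\le Cs$ and $\E\|v_Z\|^2\le1+Cs^2$. The $k\times p$ matrix $G(y)=Df(y)P_y$ exists and has norm at most 1 for almost every $y$. Since $\Theta_Z(x)$ has a density, dominated convergence gives $D\bar f(x)v=\E[G(\Theta_Z(x))v_Z]$.

For any matrix $G$ with $\|G\|\le1$ and any vector $v'$, expanding the squares shows that
\[
\ip{\zeta}{Gv'}\le\tfrac12(1+\|v'\|^2)-\tfrac14\big(\|G^\top\zeta-v'\|^2+\|\zeta-Gv'\|^2\big).
\]
Apply this with $v'=v_Z$ and take expectations. Inside the last two squares we may replace $v_Z$ by $v$, using $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$. We obtain
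\begin{equation}\label{slack}
\ip{\zeta}{D\bar f(x)v}\le1+Cs^2-\frac18\int\big(\|G(y)^\top\zeta-v\|^2+\|\zeta-G(y)v\|^2\big)K(x,y)\,dy.
\end{equation}

Now suppose that $x\in B(z_j,t_j)$ with $j\in\cJ$. By the choice of $c_d$, $\Psi_j(I)\subset B(x,s_x/2)$, so that $K(x,\cdot)\ge ct_j^{-d}$ on $\Psi_j(I)$ by \eqref{kernel}. Let $J=t_j^{-1}D(f\circ\Psi_j)$, a $k\times d$ matrix function on $I$. By (G3), $J=(G\circ\Psi_j)E_j+O(s)$. Moreover $v=E_je+O(s)$ for some unit vector $e\in\bbR^d$. Restricting the integral in \eqref{slack} to $\Psi_j(I)$ and absorbing the $O(s)$ terms as before,
\begin{equation}\label{slack2}
\ip{\zeta}{D\bar f(x)v}\le1+Cs^2-c_1\big(\|J^\top\zeta-e\|_I^2+\|\zeta-Je\|_I^2\big)
\end{equation}
for a constant $c_1>0$.

\emph{Step 3: a direction in which to push.} Let $b=\nabla g_j=J^\top f(z_j)$ and $b_0=b-\avg b$, and let $\lambda,\Lambda$ be as in the definition of $\omega(g_j)$. Set
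\[
w_j=\sqrt{\lambda/\Lambda}\;\avg(Jb_0)\in\bbR^k,
\]
with $w_j=0$ if $\Lambda=0$. Then $\|w_j\|\le C$, and since $\avg\ip{b}{b_0}=\Lambda$,
\begin{equation}\label{gain}
\ip{w_j}{f(z_j)}=\omega_j.
\end{equation}
Because $\avg b_0=0$, the Cauchy--Schwarz inequality gives
\[
|\ip{\zeta}{w_j}|=\sqrt{\lambda/\Lambda}\;\big|\avg\ip{J^\top\zeta-e}{b_0}\big|\le\sqrt\lambda\,\|J^\top\zeta-e\|_I.
\]
Furthermore, $\lambda$ is at most the variance of $\ip be=\ip{f(z_j)}{Je}$. That variance is at most the mean square distance from $\ip{f(z_j)}{Je}$ to the constant $\ip{f(z_j)}{\zeta}$. As $\|f(z_j)\|\le\diam(M)$, we conclude that
\begin{equation}\label{cost}
|\ip{\zeta}{w_j}|\le\diam(M)\,\|\zeta-Je\|_I\,\|J^\top\zeta-e\|_I.
\end{equation}

\emph{Step 4: the competitor.} The functions $\phi_j(x)=(t_j/5-\|x-z_j\|)_+$ are 1-Lipschitz and have disjoint supports. With $c_2=c_1/\diam(M)$, let
\[
\tilde f=\bar f+c_2\sum_{j\in\cJ}\phi_jw_j.
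\]
Use \eqref{slack2} and \eqref{cost} on the supports, and \eqref{slack} elsewhere. This gives $\|D\tilde f\|\le1+Cs^2$ almost everywhere, so $\tilde f\in\cF_{1+Cs^2}$ by (G5). Hence $\cE(\tilde f)\le V+Cs^2$.

On the support of $\phi_j$ we have $\phi_j\le s$ and $\bar f=f(z_j)+O(s)$. By \eqref{gain},
\[
\|\tilde f\|^2\ge\|\bar f\|^2+2c_2\sum_{j\in\cJ}\phi_j\omega_j-Cs^2.
\]
Finally, $\mu(\phi_j)\ge ct_j^{d+1}$ and $\|\mu(\tilde f)\|\le Cs$. Together with \eqref{loss}, this yields
\[
\cE(\tilde f)=2\mu(\|\tilde f\|^2)-2\|\mu(\tilde f)\|^2\ge\cE(f)+c\sum_{j\in\cJ}t_j^{d+1}\omega_j-Cs^2.
\]
Comparing the two bounds on $\cE(\tilde f)$ proves the lemma.
\end{proof}

\subsection{Deviations of the sample energy}

We now convert Lemma~\ref{lem:gap} into a bound on $\nu_n(u_f)$. The link is that a function with small $\omega$ has Fourier coefficients with a small sum.

\begin{lem}\label{lem:fourier}
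Let $d\ge3$, and let $g:I\to\bbR$ be $C$-Lipschitz with $g(0)=0$. For every $N\ge1$ there are an affine function $\ell$ with coefficients $O(1)$, and numbers $\beta_m$ indexed by $m\in\bbZ^d$ with $\|m\|\le N$, such that
\[
\sup_{a\in[-1,1]^d}\Big|g(a)-\ell(a)-\sum_m\beta_m\exp\big(\tfrac{{\rm i}\pi}2\ip ma\big)\Big|\le\frac CN
\]
and
\[
\sum_m|\beta_m|\le C\big(N^{(d-2)/2}\sqrt{\omega(g)}+N^{(d-3)/2}L_{2N}\big).
\]
Here $L_{2N}=\log(2N)$ if $d=3$, and $L_{2N}=1$ otherwise.
\end{lem}

\begin{proof}
Choose $\ell$ so that $g_0=g-\ell$ and $\nabla g_0$ have mean zero. Then $\|\nabla g_0\|_I^2=\Lambda\le C$, and $\|\partial_eg_0\|_I^2=\lambda$ for some unit vector $e$. By the Poincar\'e inequality, $\|g_0\|_I^2\le C\Lambda$. We may assume $\Lambda>0$.

Fix a smooth function $\psi$, equal to 1 on $[-1,1]^d$ and supported in the interior of $I$. Extend $F=\psi g_0$ periodically, and let $\hat F_m$ be its Fourier coefficients. We have $\partial_eF=\psi\,\partial_eg_0+g_0\,\partial_e\psi$. The first term has squared norm at most $C\lambda$. The gradients of the second term and of $F$ have squared norm at most $C\Lambda$. So on the shell $S_R=\{m:R\le\|m\|<2R\}$, $R\ge1$, Parseval's identity gives, for every $b\ge1$,
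\[
\sum_{m\in S_R}\big(\ip me^2+b^2\big)|\hat F_m|^2\le C\big(\lambda+b^2\Lambda/R^2\big).
\]
Summing first along a coordinate in which $e$ has magnitude at least $d^{-1/2}$, we also have $\sum_{m\in S_R}(\ip me^2+b^2)^{-1}\le CR^{d-1}/b$. With $b=1+R\sqrt{\lambda/\Lambda}$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{m\in S_R}|\hat F_m|\Big)^2\le CR^{d-1}\Big(\frac\lambda b+\frac{b\Lambda}{R^2}\Big)\le C\big(R^{d-2}\omega(g)+R^{d-3}\big).
\]
Adding over dyadic $R\le N$, and using $|\hat F_0|\le C$, bounds $\sum_{\|m\|\le N}|\hat F_m|$ as required.

Now convolve $F$ with $N^d\varphi(N\cdot)$, where $\varphi$ is a fixed Schwartz function of integral 1 whose Fourier transform is supported in a small ball. The result is a trigonometric polynomial with frequencies $\|m\|\le N$ and coefficients $|\beta_m|\le C|\hat F_m|$. It is uniformly within $C/N$ of $F$, because $F$ is $C$-Lipschitz.
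\end{proof}

\begin{lem}\label{lem:dev}
Let $d\ge3$, suppose the Density assumption holds, and put $s=(\log n/n)^{1/(2d-1)}$. For $n\ge C$, with probability at least $1-Cn^{-2}$,
\[
|\nu_n(u_f)|\le C\big(s\sqrt{\Delta(f)}+L_ns^2\big)\qquad\text{for all } f\in\cF_1.
\]
\end{lem}

\begin{proof}
We use the cells of Section~\ref{sec:gap} at this scale $s$, and note that $\sqrt{\log n/n}\le s^2$. None of the events below depends on $f$. Assume $\mu(f)=0$, let $u=u_f$, and write
\begin{equation}\label{split}
\nu_n(u)=\sum_ju(z_j)\,\nu_n(Q_j)+\sum_{j\notin\cJ}\int_{Q_j}(u-u(z_j))\,d\nu_n+\sum_{j\in\cJ}\int_{Q_j}(u-u(z_j))\,d\nu_n.
\end{equation}

\emph{First sum.} We bound the covering numbers of the set of centers. An $\eta$-separated set of centers with $\chi_j\le\eta/s$ gives disjoint balls of radius $\eta/3$ on which $\chi\le2\eta/s$. By (G4) it has at most $C\eta^{1-d}/s$ elements. The centers with $b<\chi_j\le2b$ give disjoint balls of radius $c_dsb/5$ on which $\chi\le3b$, so there are at most $Cb^{1-d}s^{-d}$ of them. Summing over $b=2^i\eta/s$, $i\ge0$, we get $\cN(\{z_j\},\eta)\le C\eta^{1-d}/s$.

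Apply \eqref{dudley}, with $\eta_0=s^2$, to the law of the center of the cell containing $x_1$. Since $(ns)^{-1/2}\le s^{d-1}$, the first sum in \eqref{split} is at most
\[
Cs^2+Cs^{d-1}\int_{s^2}^{\diam(M)}\eta^{(1-d)/2}d\eta\le CL_ns^2
\]
in absolute value.

\emph{Second sum.} The integrands are $O(s^{3/2})$. The cells involved have total $\mu$-mass $O(\sqrt s)$, and by Hoeffding's inequality the same holds for $\mu_n$ with probability at least $1-n^{-2}$. So this sum is $O(s^2)$.

\emph{Third sum.} Consider the functions $\mathbf 1_{Q_j}\cdot\xi\circ\Psi_j^{-1}$, where $j\in\cJ$ and $\xi(a)$ is either a coordinate of $a$ or $\exp(\frac{{\rm i}\pi}2\ip ma)$ with $\|m\|\le1/s$. There are at most $n^C$ of them. Each is bounded by 1 and has second moment at most $Ct_j^d$. Moreover $t_j^d\ge cs^{3d/2}\ge cs^{2d-1}=c\log n/n$. By Bernstein's inequality, with probability at least $1-n^{-2}$ all of them satisfy
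\begin{equation}\label{bern}
\big|\nu_n(\mathbf 1_{Q_j}\cdot\xi\circ\Psi_j^{-1})\big|\le Ct_j^{d/2}s^{d-1/2}.
\end{equation}
The case $m=0$ shows that $\mu_n(Q_j)\le Ct_j^d$.

By \eqref{ug}, we may replace $u-u(z_j)$ by $2t_j\,g_j\circ\Psi_j^{-1}$ at a total cost of $O(s^2)$. Apply Lemma~\ref{lem:fourier} to $g_j$ with
\[
N_j=\chi_j^{3/2}/s=\chi_j^{1/2}t_j/(c_ds^2)\in[1,1/s].
\]
By \eqref{bern},
\begin{align*}
t_j\Big|\int_{Q_j}g_j\circ\Psi_j^{-1}\,d\nu_n\Big|
&\le C\frac{t_j^{d+1}}{N_j}+Ct_j^{1+d/2}s^{d-1/2}\big(N_j^{(d-2)/2}\sqrt{\omega_j}+N_j^{(d-3)/2}L_n\big)\\
&\le Cs^2t_j^d\chi_j^{-1/2}+Cs^{3/2}t_j^d\chi_j^{1/4}\sqrt{\omega_j}+CL_ns^{5/2}t_j^{d-1/2}\\
&\le CL_ns^2\,t_j^d\chi_j^{-1/2}+Cs\,\big(t_j^d\chi_j^{-1/2}\big)^{1/2}\big(t_j^{d+1}\omega_j\big)^{1/2},
\end{align*}
where we used $\chi_j\le1$, $d\ge3$ and $t_j=c_ds\chi_j$. Sum over $j\in\cJ$. By the Cauchy--Schwarz inequality, \eqref{cellsum} and Lemma~\ref{lem:gap}, the total is at most $CL_ns^2+Cs\sqrt{\Delta(f)+s^2}$.
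\end{proof}

\subsection{Convergence in value: proof of Theorem~\ref{thm:main}}

Fix $f\in\cS_1$. By (G1), the values of $f/(1+Cr^2)$ at the data points form an element of $\cY_{n,r}$. By the bounded differences inequality, $\cE_n(f)\ge V-C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$. This proves the left inequality in \eqref{value}.

On the event of Lemma~\ref{lem:cover}, Lemma~\ref{lem:interp} shows that $\cY_{n,r}$ is compact modulo translations, so Discrete MVU has solutions. Any solution $\hat Y$ is interpolated by some $g\in\cF_{1+\eps}$ with $\eps=C(r^2+\theta^2)$. The map $\hat f=\hat y_1+(g-\hat y_1)/(1+\eps)$ belongs to $\cF_1$ and satisfies the first inequality in \eqref{solution}. Since $V_{n,r}=(1+\eps)^2\cE_n(\hat f)$, \eqref{decomp} gives
\begin{equation}\label{upper}
V_{n,r}\le V-\Delta(\hat f)+2\nu_n(u_{\hat f})+C(r^2+\theta^2+1/n).
\end{equation}
We have $2\nu_n(u_{\hat f})\le\frac12\Delta(\hat f)+C\gamma_n$, by \eqref{crude} in case (a) and by Lemma~\ref{lem:dev} in case (b). Therefore
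\[
V_{n,r}-V+\tfrac12\Delta(\hat f)\le C(r^2+\theta^2+\gamma_n).
\]
As $\Delta(\hat f)\ge0$, this proves the right inequality in \eqref{value}. Combined with the left inequality, it proves the second part of \eqref{solution}. \qed

\section{The limit distribution for surfaces}\label{sec:limit}

When $d=2$, the Lipschitz functions just fail to form a Donsker class, which accounts for the logarithm in Theorem~\ref{thm:main}(a). Lemma~\ref{lem:gap} lets us remove it and identify the limit. Let $\mathbb G$ be the $\mu$-Brownian bridge, that is, the centered Gaussian process with covariance $\mu(uu')-\mu(u)\mu(u')$.

\begin{thm}\label{thm:limit}
Let $d=2$, fix $k$, and suppose the Density assumption holds. If $n^{-3/8}\sqrt{\log n}\ll r_n\ll n^{-1/4}$, then
\[
\sqrt n\,(V_{n,r_n}-V)\to2\sup_{f\in\cS_1}\mathbb G(u_f)\qquad\text{in distribution.}
\]
In particular, if the solution $f$ is unique up to rigid motions, the limit is centered normal with variance $4\operatorname{Var}_\mu(u_f)$.
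\end{thm}

\subsection{Covering numbers of near-maximizers}

Let $\cU(b)=\{u_f:f\in\cF_1,\ \Delta(f)\le b\}$, and let $\cN_\infty$ denote covering numbers in the supremum norm.

\begin{lem}\label{lem:entropy}
Let $d=2$ and suppose the Density assumption holds. For $\eps\le c$,
\[
\log\cN_\infty\big(\cU(\sqrt\eps),C\eps\big)\le C\eps^{-31/16}\log(1/\eps).
\]
\end{lem}

\begin{proof}
Use the cells of Section~\ref{sec:gap} with $s=\eps^{1/4}$. Let $u=u_f$ with $\mu(f)=0$ and $\Delta(f)\le s^2$. We describe $u$ to within $C\eps$ by a list of records of $C\log(1/\eps)$ bits each. It suffices to show that $C\eps^{-2}s^{1/4}$ records are enough.

On $\{\chi\le2\sqrt s\}$, record the values of $u$ on a fixed $\eps$-covering, rounded to multiples of $\eps$. By (G4) this takes $C\eps^{-2}\sqrt s$ records, and accounts for the cells with $j\notin\cJ$.

For $j\in\cJ$, differentiating \eqref{ug} shows that $t_j^{-1}u\circ\Psi_j$ has gradient $2\nabla g_j+O(s)$. Since $\lambda\le\omega_j$, there are a unit vector $e$ and a number $b=O(1)$ such that $W(a)=t_j^{-1}u(\Psi_j(a))-b\ip ae$ satisfies
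\[
\int_I|\partial_eW|\le C(\sqrt{\omega_j}+s).
\]
We may take $e$ and $b$ in fixed $s$-coverings, and we record them.

Put $\eta=\eps/t_j\le s$. Cover the unit disc by a square array, contained in $I$, of squares of side $\eta$, with rows parallel to $e$. Since $W$ is $C$-Lipschitz, its averages over the squares determine it to within $C\eta$. The averages over two consecutive squares of a row differ by at most $\eta^{-1}$ times the integral of $|\partial_eW|$ over their union. So these differences add up, over all rows, to at most $C\eta^{-1}(\sqrt{\omega_j}+s)$.

In each row select the first square, and after that each square whose average differs by more than $\eta$ from that of the last selected square. Record the positions of the selected squares and their averages, rounded to multiples of $\eta$. This determines $u$ on $Q_j$ to within $Ct_j\eta=C\eps$. The number of records is at most
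\[
C\eta^{-1}+C\eta^{-2}(\sqrt{\omega_j}+s)\le C\eps^{-2}t_j^2(\sqrt{\omega_j}+s).
\]
Since $t_j\ge c_ds^{3/2}$, Lemma~\ref{lem:gap} gives $\sum_{j\in\cJ}t_j^2\omega_j\le C\sqrt s$. As $\sum_{j\in\cJ}t_j^2\le C$, the Cauchy--Schwarz inequality gives $\sum_{j\in\cJ}t_j^2(\sqrt{\omega_j}+s)\le Cs^{1/4}$, which completes the count.
\end{proof}

\subsection{Convergence in distribution: proof of Theorem~\ref{thm:limit}}

The condition on $r_n$ says that $r_n^2+\theta^2=o(n^{-1/2})$. Let $\cU_n=\cU(n^{-3/8})$. The centered maps in $\cF_1$ form a compact set on which $\Delta$ is continuous. Hence there are numbers $\eta_n\to0$ such that each element of $\cU_n$ is within $\eta_n$ of $\cU(0)$ in the supremum norm.

Lemma~\ref{lem:entropy} applies to $\cU_n$ for all small $\eps\ge n^{-3/4}$. By Hoeffding's inequality, $\sqrt n\,\nu_n$ has sub-Gaussian increments for the supremum norm. Dudley's chaining bound \citep[Sec.~2.2]{VW}, stopped at scale $Cn^{-3/4}$, gives
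\[
\E\sup_{\substack{u,u'\in\cU_n\\ \|u-u'\|_\infty\le\eta_n}}\sqrt n\,|\nu_n(u-u')|\le Cn^{-1/4}+C\int_0^{\eta_n}\eps^{-31/32}\sqrt{\log(1/\eps)}\,d\eps\to0.
\]
By Theorem~\ref{thm:main}(a), $u_{\hat f}\in\cU_n$ with probability tending to one. So \eqref{upper} yields
\[
V_{n,r_n}\le V+2\sup_{u\in\cU(0)}\nu_n(u)+o_P(n^{-1/2}).
\]
Conversely, $V_{n,r_n}\ge\cE_n(f)-Cr_n^2$ for every $f\in\cS_1$. By \eqref{decomp}, and since $\sup_f\|\nu_n(f)\|^2=o_P(n^{-1/2})$ by \eqref{crude}, the reverse inequality holds as well.

Finally, Lemma~\ref{lem:entropy} applies to $\cU(0)$ at all small scales. This class therefore has a finite bracketing integral, and is Donsker \citep[Sec.~2.5]{VW}. The continuous mapping theorem concludes the proof. \qed

\section{Lower bounds}\label{sec:lower}

We now show that \eqref{new} is the true worst-case order of the error. Two opposite effects are responsible. With a large radius, chords are shorter than arcs and the value is too small. With a small radius, graph paths zigzag and can be pulled straight, and the value is too large. Let
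\[
\vartheta=(nr^d)^{-1/(d-1)},\qquad \eps_{n,r}=r^2+\vartheta^2+n^{-1/2}.
\]

\begin{thm}\label{thm:lower}
Let $d\ge2$, $p\ge2d$ and $k\ge d$. There are two models $(M,\mu)$ satisfying the Regularity and Density assumptions, and constants $c,C_*>0$, with the following property. Let $r=r_n\to0$ with $nr^d/\log n\to\infty$. Then for all large $n$:
\begin{itemize}
\item[(i)] if $r\ge C_*\vartheta$, then $\P(V_{n,r}\le V-c\,\eps_{n,r})\ge1/4$ in the first model;
\item[(ii)] if $r\le C_*\vartheta$, then $\P(V_{n,r}\ge V+c\,\eps_{n,r})\ge1/4$ in the second model.
\end{itemize}
\end{thm}

The two regimes meet at a radius of order $n^{-1/(2d-1)}$, and $V_{n,r}$ is nonincreasing in $r$. Hence, for large $n$ and any deterministic radius whatsoever, the error in one of the two models is at least $c(n^{-2/(2d-1)}+n^{-1/2})$ with probability at least $1/4$.

\subsection{A rolled flat ball: proof of (i)}

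Let $D$ be the closed unit ball of $\bbR^d$, and $\Phi(a)=(\cos a^{(l)},\sin a^{(l)})_{l\le d}$, where the $a^{(l)}$ are the coordinates of $a$. Take $M=\Phi(D)$ and $\mu$ uniform. Since $\Phi$ is an isometric embedding of a convex set, $V=\cE(\Phi^{-1})$. A Taylor expansion gives
\begin{equation}\label{chord}
\|\Phi(a)-\Phi(a')\|\le\|a-a'\|\,(1-c\|a-a'\|^2),\qquad a,a'\in D.
\end{equation}

Write $a_i=\Phi^{-1}(x_i)$ and $l_{ij}=\|a_i-a_j\|$. Give each edge of the neighborhood graph its Euclidean length, and let $\Gamma_{ij}$ be the minimum of $2l_{ij}$ and the graph distance from $x_i$ to $x_j$. By Lemmas~\ref{lem:cover} and~\ref{lem:interp}, with probability tending to one, every $Y\in\cY_{n,r}$ satisfies $\|y_i-y_j\|\le\Gamma_{ij}$ for all $i,j$.

Condition on $a_1,a_2$, and suppose that $l_{12}>r$. On the segment $[a_1,a_2]$, take the $m-1\le C/r$ pieces of length $r/8$ used in the proof of Lemma~\ref{lem:interp}. Let $h_j$ be the distance from the $j$th piece to $\{a_3,\dots,a_n\}$. As in Lemma~\ref{lem:cover}, for $h\le r/32$,
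\[
\P(h_j>h)\le\exp(-cnrh^{d-1})=\exp\big(-c(h/r\vartheta)^{d-1}\big).
\]
So $\E\min(h_j,r/32)^2\le Cr^2\vartheta^2$. Also, for large $n$, the probability that some $h_j$ exceeds $r/32$ is at most $n^{-2}\le\vartheta^2$.

When no $h_j$ exceeds $r/32$, the nearest points form a polygon in $D$ with sides between $r/16$ and $r$. By \eqref{polygon}, in which all the $v_j$ are now equal, its length is at most $l_{12}+Cr^{-1}\sum_jh_j^2$. By \eqref{chord},
\[
\Gamma_{12}\le(1-cr^2)\,l_{12}+Cr^{-1}\sum_jh_j^2.
\]
When instead $l_{12}\le r$, we have $\Gamma_{12}\le l_{12}$. Since $\Gamma_{12}\le4$ in all cases,
\[
\E\big(\Gamma_{12}^2-(1-cr^2)\,l_{12}^2\big)_+\le C(\vartheta^2+r^4).
\]
Average over pairs and apply Markov's inequality. With probability at least $9/10-o(1)$,
\[
V_{n,r}\le(1-cr^2)\,\cE_n(\Phi^{-1})+C(\vartheta^2+r^4).
\]
By \eqref{decomp} and the central limit theorem, $\sqrt n(\cE_n(\Phi^{-1})-V)$ has a nondegenerate centered normal limit. So $\cE_n(\Phi^{-1})\le V-cn^{-1/2}$ with probability at least $2/5$ for large $n$. Statement (i) follows once $C_*$ is large enough. \qed

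\subsection{A hyperbolic ball: proof of (ii)}

Write the metric of hyperbolic space as $dt^2+e^{2t}\|dz\|^2$, with $z\in\bbR^{d-1}$. A neighborhood of the origin $o$ embeds isometrically in $\bbR^{2d-1}$ through the classical pseudosphere map
\[
(t,z)\mapsto\Big(\big(d^{-1}e^t\cos(z_ld),\ d^{-1}e^t\sin(z_ld)\big)_{l<d},\ \psi(t)\Big),\qquad \psi'(t)^2=1-(d-1)e^{2t}/d^2.
\]
Let $M$ be the image of a small closed geodesic ball of radius $3R$ about $o$. In polar coordinates $(\rho,\sigma)\in[0,3R]\times\mathbb S^{d-1}$, the metric is $d\rho^2+\sinh^2\!\rho\,d\sigma^2$.

Let $\mu$ have a smooth positive radial density, equal to a small constant $\beta$ on $A=\{R\le\rho\le2R\}$, and such that $\mu(\rho>2R)\ge1/2$. We choose $\beta$ at the end. Until then, constants do not depend on $\beta$ unless indicated.

The map $f_0=\rho\sigma$ is centered, and it is 1-Lipschitz because $\sinh\rho\ge\rho$. Any $f\in\cF_1$ has $\cE(f)\le2\mu(\|f-f(o)\|^2)\le2\mu(\rho^2)$. Hence $V=\cE(f_0)=2\mu(\rho^2)$. We will stretch $f_0$ radially on the sample.

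\medskip
\noindent{\bf A feasible configuration.} Let $(\rho_i,\sigma_i)$ be the coordinates of $x_i$. Suppose $x_i,x_j$ are neighbors with $\rho_i,\rho_j\ge R/2$. A shortest path between them has length at most $2r$, so along it the metric dominates the product metric $d\rho^2+\sinh^2(\rho_i-2r)\,d\sigma^2$. Therefore there is $c_3>0$ such that, for small $r$,
\begin{equation}\label{hyp}
\delta_M(x_i,x_j)^2\ge(\rho_i-\rho_j)^2+(\rho_i\rho_j+2c_3)\|\sigma_i-\sigma_j\|^2.
\end{equation}
Give every edge the weight $w_{ij}=((\rho_i-\rho_j)^2+c_3\|\sigma_i-\sigma_j\|^2)^{1/2}$, and let $d_w$ be the resulting graph distance. For small $\eta>0$, define
\[
\tilde\rho_i=\min\Big\{\rho_i+\eta,\ \min_{j:\rho_j\le R}\big(\rho_j+d_w(j,i)\big)\Big\},\qquad y_i=\tilde\rho_i\sigma_i.
\]
Since $w_{ij}\ge|\rho_i-\rho_j|$, we have $\rho_i\le\tilde\rho_i\le\rho_i+\eta$, with $\tilde\rho_i=\rho_i$ when $\rho_i\le R$. We also have $|\tilde\rho_i-\tilde\rho_j|\le w_{ij}$ on edges.

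On an edge with both ends in $\{\rho\le R\}$, $Y$ agrees with $f_0$. On any other edge \eqref{hyp} applies, and for small $\eta$,
\[
\|y_i-y_j\|^2=(\tilde\rho_i-\tilde\rho_j)^2+\tilde\rho_i\tilde\rho_j\|\sigma_i-\sigma_j\|^2\le w_{ij}^2+(\rho_i\rho_j+c_3)\|\sigma_i-\sigma_j\|^2\le\delta_M(x_i,x_j)^2.
\]
By (G1), $Y/(1+Cr^2)\in\cY_{n,r}$. Thus $V_{n,r}\ge\cE(Y)-Cr^2$.

\medskip
\noindent{\bf The gain across the annulus.} Call $X_{ij}=w_{ij}-|\rho_i-\rho_j|\ge0$ the excess of an edge. For an edge in $A$ we have $w_{ij}\le2r$ by \eqref{hyp}, so $X_{ij}\ge c_3\|\sigma_i-\sigma_j\|^2/(4r)$. Integrating in polar coordinates, for any $b>0$ and $x_1\in A$,
\[
n\,\E\Big[\mathbf 1\{x_2\in A\cap B(x_1,r)\}\,e^{-X_{12}/(rb^2)}\,\Big|\,x_1\Big]\le C\beta\,nr^db^{d-1}.
\]
Choose $b=c\beta^{-1/(d-1)}\vartheta$ so that the right side is at most $e^{-2}$. Let $m=\lfloor R/(4r)\rfloor$ and $\eta=mrb^2$. Then $\eta\to0$ and $\eta\ge c\beta^{-2/(d-1)}\vartheta^2$.

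Consider the self-avoiding paths with $m$ edges and all vertices in $A$. By the exponential Markov inequality, integrating out one vertex at a time, the expected number of them with total excess at most $\eta$ is at most $ne^me^{-2m}$. This tends to zero, because $r\le C_*\vartheta$ forces $m\ge cn^{1/(2d-1)}$.

Every self-avoiding path from $\{\rho\le R\}$ to $\{\rho>2R\}$ contains $m$ consecutive edges in $A$. So with probability tending to one, $\tilde\rho_i=\rho_i+\eta$ whenever $\rho_i>2R$. The mean of the $y_i$ is within $\eta$ of $\nu_n(f_0)$. Therefore
\[
\cE(Y)\ge V+2\nu_n(\rho^2)+8R\eta\,\mu_n(\rho>2R)-4\|\nu_n(f_0)\|^2-4\eta^2.
\]
Here $\|\nu_n(f_0)\|^2=O_P(1/n)$, and $\sqrt n\,\nu_n(\rho^2)$ has a nondegenerate centered normal limit. Thus there is $c_\beta>0$ such that, for large $n$, with probability at least $1/3$,
\[
V_{n,r}\ge V+c_\beta n^{-1/2}+c\beta^{-2/(d-1)}\vartheta^2-Cr^2.
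\]
Since $r\le C_*\vartheta$, statement (ii) follows by taking $\beta$ small enough. \qed

\section{Discussion}\label{sec:disc}

Three questions are not settled by these results.
\begin{itemize}
\item {\em Rough densities.} When $d\ge3$ and only the Regularity assumption holds, the worst-case rate lies between $n^{-2/(2d-1)}$ and $n^{-1/d}$. Apart from an upper bound on $q$, the Density assumption enters only through the near symmetry of the smoothing kernel in Lemma~\ref{lem:gap}.
\item {\em Logarithms.} Theorems~\ref{thm:main} and~\ref{thm:lower} differ by logarithmic factors. Theorem~\ref{thm:limit} closes this gap for surfaces at well-chosen radii. We have not determined the exact logarithmic order in the other cases.
\item {\em Distance to the solution set.} By \eqref{solution}, the output of MVU is uniformly close to a map with a small energy gap. Any inequality bounding the distance from $f$ to $\cS_1$ in terms of $\Delta(f)$ would turn this into a rate for the solutions, a problem raised by \citet{AP}. We do not have such an inequality for general $M$.
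\end{itemize}

\end{document}
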